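# On weights and sparsity models in Fourier–Haar compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flip tests have suggested that wavelet coefficients recovered from Fourier samples are described by sparsity in levels, and not by weighted sparsity. We ask: *Does this level structure come from the measurements or from the decoder?* We study exact, noiseless recovery of the Haar coefficients of a one-dimensional signal of length $N$ by $\ell^1$ minimization with weight $2^{\alpha l}$ on level $l$. The zero frequency is always sampled. The answer changes at $\alpha=1/2$.

For $1/2<\alpha<1$, a fixed $s$-sparse signal needs on the order of $X^{1/(2\alpha)}$ uniformly random frequencies, up to an additive $O(s\log(2s))$. Here $X$ is its weighted sparsity for the weights $2^{(\alpha-1/2)l}$. Neither the upper nor the lower bound depends on $N$. For $0\le\alpha<1/2$, in contrast, every sampling pattern must serve each level from frequencies near its own dyadic band. At $\alpha=1/2$ sparsity in levels itself fails the flip test: of two step functions with equal local sparsities, one needs $O(\log^3N)$ uniformly random frequencies and the other at least a constant times $N^{1/3}$. The same gap occurs for unweighted $\ell^1$ recovery of two-dimensional Haar coefficients from uniformly random Cartesian lines.

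## 1 Introduction

Roman, Bastounis, Adcock and Hansen [16] proposed the generalized flip test as a way of finding out which signals a compressed sensing (CS) scheme recovers. One takes a recovered signal, moves its coefficients without changing their measure in a conjectured model, and checks whether recovery survives. In their experiments with wavelets, sparsity in levels [2, 4] passes this test and weighted sparsity [15] fails it.

Their explanation [16, Remark 2.9] treats the Fourier–wavelet matrix as block diagonal. Each level is then served by its own frequency band, so coefficients cannot be traded between levels. In that idealization, weighting the levels in the decoder has no effect at all, because the minimization splits into one problem per level. The Fourier–Haar matrix, however, is only approximately block diagonal. This raises the question:

(1) *Is the level structure imposed by Fourier sampling, or does it depend on the decoder?*

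We consider decoders with weight $2^{\alpha l}$ on level $l$, for $0\le\alpha\le1$. These are the growth rates of the weights tested in [16, Section 2.2]. Question (1) then has two parts:

(1.a) *Can weighted sparsity determine the number of Fourier samples that a signal needs?*

(1.b) *For which weights are the conclusions of the block diagonal argument true?*

Section 2 answers both. Our main result, Theorem 2.2, shows that for $1/2<\alpha<1$ a weighted sparsity determines the required number of uniformly random samples, up to constant factors and an additive coupon collector term. Theorem 2.6 shows that for $0\le\alpha<1/2$ each level needs samples of its own, whatever the sampling pattern.

The borderline case leads to a second question:

(2) *Do signals with equal local sparsities always need comparable numbers of random samples?*

Section 3 shows that they do not. At $\alpha=1/2$, with uniformly random frequencies, the two numbers can be polylogarithmic and polynomial in $N$.

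Earlier Fourier–wavelet guarantees, with or without weights, are sufficient conditions based on multilevel or variable density sampling [1, 2, 12, 13, 16]. They place samples in the band of each level to be recovered. The theory of Rauhut and Ward [15] needs weights that dominate the entries of the normalized matrix. For uniform Fourier–Haar sampling such weights are of order at least $(N/2^l)^{1/2}$, so the resulting bounds grow linearly with $N$. Bah and Ward [3] study the sample complexity of weighted sparsity for Gaussian matrices. We know of no earlier two-sided description, signal by signal, of Fourier–wavelet recovery in terms of weighted sparsity.

Two other works are close to ours. Candès, Romberg and Tao [7] showed that total variation minimization recovers a signal with $s$ jumps from $O(s\log N)$ uniformly random frequencies; see also [14]. Such samples are therefore known to contain enough information, and we borrow the summation by parts behind that result. Our aim is to identify what the wavelet decoder recovers, not to compete with total variation. Daws, Petrosyan, Tran and Webster [10] used our family of weights with point samples, and observed numerically that performance changes at the exponent corresponding to $\alpha=1/2$.

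## 2 Towards the recovered class: The role of the weights

Let $N=2^r$. For $0\le l<r$, the dyadic intervals of level $l$ are the $2^l$ sets
$$I=[a_I,b_I)=[kN2^{-l},(k+1)N2^{-l}),\qquad 0\le k<2^l.$$
We write $l(I)$ for the level of $I$ and $c_I$ for its midpoint. The Haar wavelets on $\mathbb Z_N$ are
$$\psi_I=(2^{l(I)}/N)^{1/2}\big(1_{[a_I,c_I)}-1_{[c_I,b_I)}\big).$$

A sampling pattern is a set $\Omega\subset\{-N/2+1,\dots,N/2\}$ that contains $0$. The mean of the signal is thus known, and we identify a signal with its wavelet coefficients $x=(x_I)$. Let $Ux$ be the discrete Fourier transform of $\sum_Ix_I\psi_I$, and let $P_\Omega$ be restriction to $\Omega$. We say that $x$ is *recovered* if it is the unique solution of
$$\min_z\ \|z\|_{(\alpha)}:=\sum_I2^{\alpha l(I)}|z_I|\quad\text{s.t.}\quad P_\Omega Uz=P_\Omega Ux. \tag{2.1}$$
Vectors are complex. Unless stated otherwise, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $\alpha$.

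**Definition 2.1** (Sample complexity)**.** *Let $\Omega_m=\{0,\xi_1,\dots,\xi_m\}$, where the $\xi_i$ are independent and uniformly distributed frequencies. We denote by $m_\alpha(x)$ the least $m\ge1$ for which $x$ is recovered from $\Omega_m$ with probability at least $1/2$.*

Adding samples never destroys recovery. Hence $k\,m_\alpha(x)$ samples give a failure probability of at most $2^{-k}$.

### 2.1 The *weighted sparsity* model and $\alpha>1/2$

Put
$$\beta=\alpha-\tfrac12,\qquad \omega_I=2^{\beta l(I)},\qquad \|x\|_{\omega,0}=\sum_{I\in\operatorname{supp}(x)}\omega_I^2 .$$
Note that the weights of the model differ from those of the decoder by the factor $2^{l/2}$.

**Theorem 2.2** (Weighted sparsity is necessary and sufficient)**.** *Let $1/2<\alpha<1$. If $x$ has $s\ge1$ nonzero entries and $X=\|x\|_{\omega,0}$, then*
$$X^{1/(2\alpha)}\ \lesssim\ m_\alpha(x)\ \lesssim\ X^{1/(2\alpha)}+s\log(2s). \tag{2.2}$$
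*Moreover, for every $m$, the probability that $x$ is recovered from $\Omega_m$ is at most $Cm^{2\alpha}/X$. For $\alpha=1$, (2.2) holds with its left side divided by $\log(2X)$.*

**Remark 2.3** (The flip test across levels) Let $1/2<\alpha<1$. All signals with weighted sparsity $X$ and $s\log(2s)\le X^{1/(2\alpha)}$ need the same number of samples up to a constant factor, whatever their levels, positions and signs. In this sense weighted sparsity passes the flip test. Without the restriction on $s$ the factor is $O(\log(2X))$. Indeed, half of the nonzero entries lie on levels with $2^l\ge s/4$, which gives $s\lesssim X^{1/(2\alpha)}$.

The absence of a logarithm in the main term lets us see that the levels share a single budget. Let $X$ be large, $M=X^{1/(2\alpha)}$, and $N$ large enough. There are $\asymp\log X$ levels with $1\le X2^{-2\beta l}\le M/\log(2M)$. Placing $\lfloor X2^{-2\beta l}\rfloor$ coefficients on any one of them costs $\asymp M$ samples. Doing so on $n$ of them at once costs $\asymp n^{1/(2\alpha)}M$.

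**Remark 2.4** (No samples in the band) The bounds (2.2) do not involve $N$. Fix the coefficients and the number of samples, and let $N\to\infty$. With probability tending to one, no sample falls in the band of any occupied level, and yet the guarantee is unchanged. The information comes from the tails $|(Ue_I)_\xi|\lesssim2^{l(I)/2}/|\xi|$, where $e_I$ is a coordinate vector. These tails are small, and we make no claim about noisy data.

**Remark 2.5** (The additive term is needed) Let $x$ equal $1$ on all of level $l$ and $0$ elsewhere, so that $s=X^{1/(2\alpha)}=2^l$. Suppose that $\Omega$ misses both classes $\pm p$ modulo $s$ for some $0<p<s/2$. Then the vector $(\cos(2\pi pk/s))_{0\le k<s}$ on level $l$ lies in $\ker P_\Omega U$ and has sum zero, so $x$ is not recovered. The coupon collector bound gives $m_\alpha(x)\gtrsim s\log s$.

### 2.2 The *sparsity in levels* model and $\alpha<1/2$

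For a set $S$ of dyadic intervals, let $S_l$ be its part on level $l$. Define the null space ratio
$$\rho_\Omega(S)=\max\{\|v1_S\|_{(\alpha)}:\ P_\Omega Uv=0,\ \|v\|_{(\alpha)}\le1\}.$$
By the usual null space property, all vectors supported on $S$ are recovered if and only if $\rho_\Omega(S)<1/2$.

**Theorem 2.6** (Separate budgets)**.** *Let $0\le\alpha<1/2$. There is a constant $C$ such that the following hold for every $N$, every sampling pattern $\Omega$ and every $S$.*

*(i) If all vectors supported on $S$ are recovered, then for each $l$*
$$\#\{\xi\in\Omega:\ 2^l/C\le|\xi|\le C2^l\}\ \ge\ |S_l|.$$

*(ii) If $\rho_\Omega(S_l)\le\rho$ for all $l$, where $0<\rho\le1$, then $\rho_\Omega(S)\le C\rho\log(2/\rho)$.*

**Remark 2.7** (The range of the block diagonal argument) Part (i) is the counting step of [16, Remark 2.9], now without the block diagonal assumption. Part (ii) says that levels with small null space ratios can all be occupied at once, however many there are. Part (i) fails for every $\alpha\in(1/2,1]$. For example, it implies that the wavelet of level $0$ has $m_\alpha\gtrsim N$ when $\alpha<1/2$, whereas Theorem 2.2 gives $m_\alpha\lesssim1$ when $1/2<\alpha\le1$.

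None of this contradicts the experiments in [16]. Their one-dimensional tests use Hadamard samples, for which the matrix is exactly block diagonal. Their Fourier tests are two-dimensional and use a variable density.

## 3 Does sparsity in levels always pass the flip test?

Let $n$ be odd with $0<n<N$. The step function $1_{[0,n)}$ has exactly one nonzero wavelet coefficient on each level, and it is positive: it belongs to the interval with $a_I<n<b_I$. Denote the coefficient vector by $x^{(n)}$, and let $n_*$ be the odd integer nearest to $N/3$.

**Theorem 3.1** (The critical exponent)**.** *Let $\alpha=1/2$. Then*
$$m_{1/2}(x^{(1)})\lesssim\log^3N,\qquad m_{1/2}(x^{(n_*)})\gtrsim N^{1/3}.$$
*More precisely, $x^{(n_*)}$ is recovered from $\Omega_m$ with probability at most $CmN^{-1/3}$.*

The proof uses only supports and signs, so it also applies to the flat positive test vectors of [16]. Thus no model that only counts coefficients in each level can describe this decoder with uniform sampling.

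The exponent $1/2$ also arises without any weights. Write $\phi_I=(2^{l(I)}/N)^{1/2}1_I$. The standard two-dimensional Haar basis consists of the constant and the functions $\psi_I\otimes\phi_{I'}$, $\phi_I\otimes\psi_{I'}$ and $\psi_I\otimes\psi_{I'}$ with $l(I)=l(I')$.

**Corollary 3.2** (Unweighted recovery from Cartesian lines)**.** *Consider unweighted $\ell^1$ minimization of two-dimensional Haar coefficients, given the Fourier samples in $\Omega_m\times\mathbb Z_N$. The image $1_{[0,1)}\otimes1$ is recovered with probability at least $1/2$ if $m\ge C\log^3N$. The image $1_{[0,n_*)}\otimes1$ is recovered with probability at most $CmN^{-1/3}$.*

**Remark 3.3** (Sparsity along lines) Recovery from lines is known to depend on how the support is distributed over rows and columns [5]. The two images above do not differ in such counts. On level $l$ each has $2^l$ positive coefficients, and they fill one line of the array of a single orientation. What separates the images is how these lines are nested from one level to the next.

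## 4 Open questions and proofs

The results above leave several questions.

(i) **The critical model.** Which function of the signed support determines $m_{1/2}(x)$?

(ii) **Larger exponents.** What is the exact order of $m_\alpha(x)$ for $\alpha\ge1$? The series in (4.5) below stops converging at $\alpha=1$, because of frequencies that agree modulo large powers of two.

(iii) **Other wavelets.** Is there a critical exponent for Daubechies wavelets, and how does it depend on their regularity?

(iv) **Uniform recovery.** Can one pattern of the size in (2.2) recover all vectors with given $X$ and $s$ simultaneously?

### 4.1 Two lemmas

Let $e_\xi(t)=e^{2\pi i\xi t/N}$ and $V_\Omega=\operatorname{span}\{e_\xi:\xi\in\Omega\}$. For $G:\mathbb Z_N\to\mathbb C$ define
$$D_IG=G(c_I)-\tfrac12G(a_I)-\tfrac12G(b_I).$$
Let $\Lambda_I(t)=(1-|t-c_I|/(c_I-a_I))_+$ be the hat function on $I$. Then $D_{I'}\Lambda_I=\delta_{II'}$, which gives the Faber–Schauder expansion
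$$G=G(0)+\sum_I(D_IG)\Lambda_I. \tag{4.1}$$
Let $\Gamma_l$ be the set of multiples of $N2^{-l}$ in $\mathbb Z_N$, with $\Gamma_l=\mathbb Z_N$ for $l\ge r$. The hats of level $l$ or higher vanish on $\Gamma_l$.

**Lemma 4.1** (Dual certificates)**.** *Let $x$ have support $S$ and signs $\sigma_I=x_I/|x_I|$.*

*(a) If $x$ is recovered, then $|S|\le2(|\Omega|-1)$, and there is $G\in V_\Omega$ with $G(0)=0$ and*
$$D_IG=\omega_I\sigma_I\quad(I\in S),\qquad |D_IG|\le\omega_I\quad(I\notin S). \tag{4.2}$$

*(b) Suppose that some $G\in V_\Omega$ satisfies (4.2) with strict inequalities. Suppose also that restriction maps $V_\Omega$ onto $\mathbb C^T$, where $T$ contains $a_I,b_I,c_I$ for all $I\in S$. Then $P_\Omega U$ is injective on the vectors supported on $S$, and $x$ is recovered.*

*Proof.* The range of $(P_\Omega U)^*$ consists of the vectors $(\sum_tg(t)\psi_I(t))_I$ with $g\in V_\Omega$. Up to constants, these $g$ are exactly the differences $G(t+1)-G(t)$ with $G\in V_\Omega$, and
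$$\sum_t\big(G(t+1)-G(t)\big)\psi_I(t)=2\,(2^{l(I)}/N)^{1/2}D_IG.$$
The range is therefore $\{(2^{l(I)/2}D_IG)_I:G\in V_\Omega\}$. Condition (4.2) says that it contains a subgradient of $\|\cdot\|_{(\alpha)}$ at $x$, which is equivalent to $x$ being a minimizer. Subtracting a constant gives $G(0)=0$.

Row $0$ of $U$ vanishes. So if $|S|>2(|\Omega|-1)$, counting real dimensions gives a nonzero kernel vector $(y_I\sigma_I)_{I\in S}$ with real $y_I$. Near $x$ the norm is affine in that direction, and $x$ cannot be the unique minimizer. This proves (a).

In (b), the strict inequalities force every minimizer to be supported on $S$. Interpolating $\sum_{I\in S}y_I\Lambda_I$ on $T$ shows that $G\mapsto(D_IG)_{I\in S}$ maps $V_\Omega$ onto $\mathbb C^S$. This is equivalent to the asserted injectivity, and uniqueness follows. □

The next lemma uses the golfing scheme of Gross [11], brought to CS by Candès and Plan [6]. We avoid a union bound over $\mathbb Z_N$ by passing the large errors of each round on to the next. A device of this kind is used by Chen, Zhang, Ji, Dong and Liu [8] for random vectors at a fixed sampling ratio. Here we need a fixed vector, a varying tolerance and bounds independent of $N$.

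**Lemma 4.2** (Interpolation with a varying tolerance)**.** *For all $A,q\ge1$ there is $c_0>0$ with the following property. Let $H$ be supported on a nonempty set $T\subset\mathbb Z_N$, and let $w:\mathbb Z_N\setminus T\to(0,\infty)$. Suppose that*
$$\|H\|_2^2\le c_0m,\qquad |T|\log(2m)\le c_0m,\qquad \sum_{t\notin T}e^{-w(t)/y}\le Amy^q\quad(0<y\le1).$$
*Then, with probability at least $1/2$, restriction maps $V_{\Omega_m}$ onto $\mathbb C^T$ and some $G\in V_{\Omega_m}$ satisfies $G=H$ on $T$ and $|G|\le w$ off $T$.*

*Proof.* Constants in this proof depend only on $A$ and $q$.

*Step 1: one round.* Let $R$ be fixed, with $|\operatorname{supp}R|\le n$ and $\|R\|_2^2\le n\tau^2$. Using $n$ independent uniform frequencies, put
$$Z=\frac1n\sum_{i=1}^n\langle R,e_{\xi_i}\rangle e_{\xi_i}-R,\qquad \langle R,e_\xi\rangle=\sum_tR(t)\overline{e_\xi(t)}.$$
Each $Z(t)$ is an average of $n$ independent centred variables. Their second moments are at most $\|R\|_2^2$, and their moduli are at most $2\|R\|_1\le2n\tau$. Bernstein's inequality, applied to the real and imaginary parts, gives
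$$\mathbb P(|Z(t)|>v\tau)\le4e^{-v^2/(4+2v)}\le11e^{-v/2}.$$
By integration, $\mathbb E\big[(\tau^2+|Z(t)|^2)1_{\{|Z(t)|>v\tau\}}\big]\le C\tau^2e^{-v/4}$.

Given $\theta\ge4\tau$, let $E=\{t\notin T:|Z(t)|>\theta w(t)\}$. The variance bound, and the hypothesis on $w$ with $y=4\tau/\theta$, yield
$$\mathbb E\|Z1_T\|_2^2\le\frac{|T|}n\|R\|_2^2,\qquad \mathbb E\big(\tau^2|E|+\|Z1_E\|_2^2\big)\le C_1\tau^2m(\tau/\theta)^q. \tag{4.3}$$

*Step 2: iteration.* The hypothesis implies $w\ge(eAm)^{-1}$; when $w(t)<1$, take $y=w(t)$. Choose an integer $1\le L\le C\log(2m)$ with $3\sqrt m\,4^{-L}\le(2eAm)^{-1}$. For $1\le k\le L+1$ set
$$n_k=\Big\lfloor\frac m8\Big(\frac1{k^2}+\frac1L\Big)\Big\rfloor,\qquad \tau_k=\delta4^{-k},\qquad \theta_k=2^{-k-1},$$
where $\delta\le1/4$ is chosen below. If $c_0$ is small, then $n_k\ge32|T|$ and $n_k\ge m/(16k^2)$. Also $n_1+\dots+n_L\le m/2$.

Start from $R_0=H$. Call $R_k$ *admissible* if $|\operatorname{supp}R_k|\le n_{k+1}$ and $\|R_k\|_2^2\le n_{k+1}\tau_{k+1}^2$. Then $R_0$ is admissible when $c_0$ is small in terms of $\delta$. For $k=1,\dots,L$, if $R_{k-1}$ is admissible, apply Step 1 to it with $n_k$ fresh frequencies and the parameters $\tau_k,\theta_k$. This produces $Z_k$ and $E_k$, and we set
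$$R_k=-Z_k1_{T\cup E_k}.$$
After an inadmissible residual, all later $R_k$ are zero and all later $E_k$ are empty.

Define
$$u_k=\frac{\mathbb E\|R_k\|_2^2}{n_{k+1}\tau_{k+1}^2},\qquad \varepsilon_k=\frac{C_1m(\tau_k/\theta_k)^q}{n_{k+1}}\le32C_1\delta(k+1)^22^{-k}.$$
Conditioning on the earlier rounds, (4.3) gives
$$u_k\le\frac{16|T|}{n_{k+1}}u_{k-1}+16\varepsilon_k\le\tfrac12u_{k-1}+16\varepsilon_k,\qquad \mathbb E|E_k|\le n_{k+1}\varepsilon_k.$$
By Markov's inequality, the probability that some residual is inadmissible is at most
$$\sum_{k=1}^L(u_k+2\varepsilon_k)\le u_0+34\sum_{k=1}^L\varepsilon_k.$$
Choosing first $\delta$ and then $c_0$ small makes this at most $1/4$.

If all residuals are admissible, then $\|R_L\|_2\le\sqrt m\,4^{-L}$, and by telescoping
$$G_1:=\sum_{k=1}^L(R_{k-1}+Z_k)=H-R_L+\sum_{k=1}^LZ_k1_{(T\cup E_k)^c}.$$
The function $G_1$ belongs to $V_{\Omega_m}$. The last sum vanishes on $T$ and has modulus at most $w/2$ elsewhere.

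*Step 3: exact interpolation.* There remain $n\ge m/2$ frequencies. The matrices $(e_{\xi_i}|_T)(e_{\xi_i}|_T)^*$ are independent and positive semidefinite, with norm $|T|$ and mean the identity. By the matrix Chernoff inequality [17], the least eigenvalue of their sum is at least $n/2$, except with probability at most $|T|e^{-n/(8|T|)}$. This is at most $1/4$ for small $c_0$.

When the eigenvalue bound holds, restriction to $T$ is onto. Moreover, some $G_2=\sum_ig_ie_{\xi_i}$ equals $R_L$ on $T$ and has $\|g\|_2^2\le2\|R_L\|_2^2/n$. Thus $\|G_2\|_\infty\le\sqrt2\|R_L\|_2$. The function $G=G_1+G_2$ equals $H$ on $T$, and off $T$ it satisfies $|G|\le w/2+3\|R_L\|_2\le w$. □

### 4.2 Proofs of Theorems 2.2, 2.6 and 3.1

*Proof of Theorem 2.2.* Let $S$ and $\sigma$ be as in Lemma 4.1, and note that $0<\beta\le1/2$.

*The upper bound.* We first construct a sparse function that satisfies (4.2) with room to spare. Fix $K\ge1$ with $\sum_{k\ge K}2^{-\beta k}\le1/4$, and truncate the hats:
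$$H_I=\Lambda_I1_{\Gamma_{l(I)+K}}.$$
If $l(I')<l(I)+K$, then $D_{I'}H_I=\delta_{II'}$. Otherwise $|D_{I'}H_I|\le1$, and $D_{I'}H_I=0$ unless $I'\subset I$.

Consider $H=\sum_{I\in S}\lambda_I\omega_IH_I$, and put $\lambda_I=0$ off $S$. Then $D_{I'}H-\lambda_{I'}\omega_{I'}$ involves only ancestors of $I'$ that lie at least $K$ levels above it. If their coefficients have modulus at most $2$, then
$$|D_{I'}H-\lambda_{I'}\omega_{I'}|\le2\omega_{I'}\sum_{k\ge K}2^{-\beta k}\le\omega_{I'}/2.$$
Working from coarse to fine levels, we can therefore choose $|\lambda_I|\le2$ so that
$$D_IH=\omega_I\sigma_I\quad(I\in S),\qquad |D_IH|\le\omega_I/2\quad(I\notin S).$$

The function $H$ is supported on
$$T=\{0\}\cup\bigcup_{I\in S}\big([a_I,b_I]\cap\Gamma_{l(I)+K}\big),$$
and $|T|\le(2^K+2)s$. Each point lies in the support of at most $K$ of the $H_I$, so $\|H\|_2^2\le4K2^KX$.

Every $t\ne0$ is the midpoint of exactly one interval. For $c_I\notin T$ set $w(c_I)=m^{-\beta}\omega_I/8$. Then
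$$\sum_{t\notin T}e^{-w(t)/y}\le\sum_{l\in\mathbb Z}2^l\exp\Big(-\frac{(2^l/m)^\beta}{8y}\Big)\lesssim my^{1/\beta}.$$
Let $m\ge C(X^{1/(2\alpha)}+s\log(2s))$ with $C$ large. Since $1+2\beta=2\alpha$, Lemma 4.2 applies to $m^{-\beta}H$ with $q=1/\beta$. After rescaling we obtain, with probability at least $1/2$, a function $G\in V_{\Omega_m}$ with $G=H$ on $T$ and $|(G-H)(c_I)|\le\omega_I/8$ for all $I$.

Each endpoint of $I$ is either $0$ in $\mathbb Z_N$ or the midpoint of a coarser interval. Hence $|D_I(G-H)|\le\omega_I/4$ for all $I$, and $D_I(G-H)=0$ for $I\in S$. Lemma 4.1(b) shows that $x$ is recovered.

*The lower bound.* Since $X\le N^{2\alpha}$, we may assume $m<N$. By Lemma 4.1(a) we may also assume $s\le2m$. Define the deterministic functions
$$\mu=\sum_{I\in S}\omega_I\overline{\sigma_I}\big(\delta_{c_I}-\tfrac12\delta_{a_I}-\tfrac12\delta_{b_I}\big),\qquad \varphi(\xi)=\sum_t\mu(t)e_\xi(t).$$
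The intervals of level $l$ contribute at most $2^{\beta l}$ to any $|\mu(t)|$. Thus $|\mu(t)|\lesssim\omega_I$, where $I\in S$ is a finest interval with $t$ as its midpoint or an endpoint. It follows that $\|\mu\|_2^2\lesssim X$. Since $|\operatorname{supp}\mu|\le6m$, we get
$$\varphi(0)=0,\qquad \mathbb E|\varphi(\xi_1)|^2\lesssim X,\qquad \|\varphi\|_\infty^2\lesssim mX. \tag{4.4}$$

Let $J=\lceil\log_2m\rceil$. For $\xi\in\Omega_m$, let $d(\xi)$ be the least $l\in\{J,\dots,r\}$ such that no other element of $\Omega_m$ is congruent to $\xi$ modulo $2^l$. Put
$$A_l=\sum_{\xi\in\Omega_m:\ d(\xi)=l}|\varphi(\xi)|^2 .$$
We claim that $\mathbb EA_l\lesssim m^22^{-l}X$. For $l=J$ this is immediate from (4.4). If $d(\xi_i)=l>J$, then $\xi_i$ is congruent modulo $2^{l-1}$ either to some $\xi_j$ with $j\ne i$, or to $0$. Given $\xi_i$, the first event has probability at most $m2^{1-l}$, and we use the second moment in (4.4). The second event has probability $2^{1-l}$, and we use the uniform bound in (4.4). Summing over $i$ proves the claim.

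Now suppose that $x$ is recovered, and let $G=\sum_{\xi\in\Omega_m}g_\xi e_\xi$ be given by Lemma 4.1(a). By (4.1), $|G|\lesssim2^{\beta l}$ on $\Gamma_l$. Characters that are incongruent modulo $2^l$ are orthogonal on $\Gamma_l$, so Parseval's identity gives
$$\sum_{d(\xi)=l}|g_\xi|^2\le2^{-l}\sum_{t\in\Gamma_l}|G(t)|^2\lesssim2^{2\beta l}.$$
By (4.2) and the Cauchy–Schwarz inequality,
$$X=\sum_t\mu(t)G(t)=\sum_\xi g_\xi\varphi(\xi)\lesssim W,\qquad\text{where } W=\sum_{l=J}^r2^{\beta l}A_l^{1/2}.$$
On the other hand, Minkowski's inequality gives
$$(\mathbb EW^2)^{1/2}\lesssim m\sqrt X\sum_{l=J}^r2^{(\alpha-1)l}. \tag{4.5}$$
For $\alpha<1$ the right side is $\lesssim m^\alpha\sqrt X$. By Markov's inequality, the probability of recovery is at most $Cm^{2\alpha}/X$.

For $\alpha=1$, a union bound over pairs shows that $d(\xi)\le2J+2$ for all $\xi\in\Omega_m$, except with probability at most $1/4$. We may then stop the sums in $W$ and (4.5) at $\min\{r,2J+2\}$. The probability of recovery is therefore at most $1/4+Cm^2\log^2(2m)/X$. This gives $m_1(x)\gtrsim\sqrt X/\log(2X)$. □

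*Proof of Theorem 2.6.* Let $\gamma=1/2-\alpha\in(0,1/2]$. For $0<\eta<1$ put $[G]_\eta=\max_I2^{\eta l(I)}|D_IG|$. We only use $\eta\in\{\gamma/2,\gamma,3\gamma/2\}$.

If $t$ and $t'$ are at distance $hN$ in $\mathbb Z_N$, then (4.1) gives
$$|G(t)-G(t')|\le2[G]_\eta\sum_l2^{-\eta l}\min\{1,2^lh\}\lesssim[G]_\eta h^\eta .$$
This is Ciesielski's estimate [9]. It shows that certificates are now Hölder continuous, which allows us to localize them in frequency.

Let $F_n$ be the Fejér kernel on $\mathbb Z_N$, with multiplier $(1-|\xi|/n)_+$. For $0\le j\le r-2$ let $Q_j$ be convolution with $2F_{2^{j+1}}-F_{2^j}$. Let $Q_{-1}$ be the mean, $Q_{r-1}$ the identity, and $\Delta_j=Q_j-Q_{j-1}$ for $0\le j<r$. Each $\Delta_j$ preserves $V_\Omega$, and its multiplier is supported on $2^{j-1}<|\xi|<2^{j+1}$.

The kernel $F_n$ is nonnegative, has sum $1$, and satisfies $\sum_{-N/2<t\le N/2}F_n(t)|t/N|^\eta\lesssim n^{-\eta}$. Hence
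$$\|\Delta_jG\|_\infty\lesssim2^{-\eta j}[G]_\eta .$$
For $I$ of level $l$ we also have $|D_I\Delta_jG|\lesssim\min\{1,2^{j-l}\}\|\Delta_jG\|_\infty$. This is trivial if $j>r-4$. Otherwise it follows from Bernstein's derivative inequality, since the maximum on the grid of a trigonometric polynomial of degree at most $N/8$ is at least half its maximum on the circle. As $\gamma\le1-\gamma$, we obtain
$$2^{\gamma l}|D_I\Delta_jG|\lesssim2^{-\gamma|j-l|}\,2^{(\gamma-\eta)j}[G]_\eta. \tag{4.6}$$
For an integer $K\ge1$ write $\Pi_l=\sum_{|j-l|\le K}\Delta_j$.

(i) Let $\sigma\in\mathbb C^{S_l}$ have entries of modulus one. By Lemma 4.1(a), some $G\in V_\Omega$ has $[G]_\gamma\le1$ and $2^{\gamma l}D_IG=\sigma_I$ on $S_l$. For $K$ large in terms of $\gamma$, (4.6) with $\eta=\gamma$ gives
$$|2^{\gamma l}D_I\Pi_lG-\sigma_I|\le1/2\qquad(I\in S_l).$$
Given a nonzero $y\in\mathbb C^{S_l}$, choose $\sigma$ with $\overline{y_I}\sigma_I=|y_I|$. Then $\sum_I\overline{y_I}D_I\Pi_lG\ne0$. So the functionals $D_I$, $I\in S_l$, are linearly independent on $\Pi_lV_\Omega$. The dimension of this space is at most the number of $\xi\in\Omega$ with $2^{l-K-1}<|\xi|<2^{l+K+1}$, which proves (i).

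(ii) By $\ell^1$–$\ell^\infty$ duality and the description of the range in Lemma 4.1,
$$\rho_\Omega(S)=\max_{\operatorname{supp}\sigma\subset S,\ \|\sigma\|_\infty\le1}\ \min_{G\in V_\Omega}\ \max_I|2^{\gamma l(I)}D_IG-\sigma_I|.$$
Fix such a $\sigma$ and let $H_k=2^{-\gamma k}\sum_{I\in S_k}\sigma_I\Lambda_I$. By the hypothesis there are $G_k\in V_\Omega$ with $[G_k-H_k]_\gamma\le\rho$.

Also $[H_k]_\eta\le2^{(\eta-\gamma)k}$. Applying (4.6) with $\eta=\gamma/2$ and with $\eta=3\gamma/2$ gives, for $I$ of level $l$,
$$2^{\gamma l}|D_I\Delta_jH_k|\lesssim2^{-\gamma|j-l|}\,2^{-\gamma|j-k|/2}.$$
Let $G=\sum_k\Pi_kG_k\in V_\Omega$. Up to an additive constant,
$$G-\sum_kH_k=\sum_{|j-k|\le K}\Delta_j(G_k-H_k)-\sum_{|j-k|>K}\Delta_jH_k.$$
Summing first over $k$ and then over $j$ yields $[G-\sum_kH_k]_\gamma\lesssim K\rho+2^{-\gamma K/2}$. The choice $K=\lceil(2/\gamma)\log_2(2/\rho)\rceil$ proves (ii). □

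*Proof of Theorem 3.1.* Now $\omega_I=1$ for all $I$.

*The step at $1$.* Put $t_l=N2^{-l-1}$. The support $S$ consists of the intervals $[0,t_{l-1})$ with $0\le l<r$. Define $H$ by
$$H(0)=-1,\qquad H(t_l)=1-2^{-l}\quad(0\le l<r),\qquad H(3t_l/2)=\tfrac12\quad(1\le l\le r-2),$$
and $H=0$ elsewhere. Let $T$ be the set of the listed points, so that $|T|\le2r$. A direct calculation gives $D_IH=1$ for $I\in S$.

Any other interval $I$ lies in one of the intervals $B_l=[t_l,t_{l-1})$. If $I\subset B_0$, or if $I=B_l$ with $l\ge1$, then $|D_IH|\le1/2$. In the remaining case $H(c_I)=0$, both endpoint values lie in $[0,1]$, and one of them is at most $1/2$. So $|D_IH|\le3/4$ off $S$.

The constant function $w=\log(eN)$ satisfies $Ne^{-w/y}\le e^{-1/y}\le y$ for $0<y\le1$. For $m\ge Cr^3$ we can therefore apply Lemma 4.2, with $A=q=1$, to $16\log(eN)H$. After rescaling we get, with probability at least $1/2$, a function $G\in V_{\Omega_m}$ with $G=H$ on $T$ and $|G|\le1/16$ elsewhere. Then $D_IG=1$ on $S$ and $|D_IG|\le7/8$ off $S$, and Lemma 4.1(b) applies.

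*The step at $n_*$.* We may assume $r\ge24$. The support consists of the intervals $I_l$, $0\le l<r$, that contain the real number $N/3$. Suppose that the signal is recovered, and let $G=\sum_\xi g_\xi e_\xi$ be given by Lemma 4.1(a).

The binary digits of $1/3$ alternate. So for $l\ge2$ the endpoints of $I_l$ are the midpoints of $I_{l-1}$ and $I_{l-2}$. With $h_l=G(c_{I_l})$ and $h_{-1}=h_{-2}=0$, condition (4.2) gives
$$h_l=1+\tfrac12(h_{l-1}+h_{l-2})\qquad(0\le l<r).$$
By induction $h_l\ge2(l+1)/3$. The average of $G$ over the two endpoints of $I_l$ is therefore $h_l-1\ge(2l-1)/3$.

Near the origin, $|G(t_j)|\le1+|G(t_{j-1})|/2$, so $|G(t_j)|\le2$ for all $j$. The average of $G$ over the endpoints of $I_l'=[0,N2^{-l})$ thus has modulus at most $1$.

Let $k=\lfloor r/3\rfloor$ and $l=2k$. For an interval $I$ of level $l$, let $\nu_I$ be the probability measure of the trapezoidal rule on $[a_I,b_I]\cap\Gamma_{l+k}$. Its atoms have mass at most $2^{-k}$. In (4.1), the constant and the levels below $l$ are linear on $I$, and they contribute the endpoint average to $\int G\,d\nu_I$. Each of the next $k$ levels contributes at most $1/2$ in modulus, and the finer levels contribute nothing. Hence $\mu=\nu_{I_l}-\nu_{I'_l}$ satisfies
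$$\Big|\sum_t\mu(t)G(t)\Big|\ge\frac{4k-1}3-1-k=\frac{k-4}3\ge\frac r{24}.$$

Put $\varphi(\xi)=\sum_t\mu(t)e_\xi(t)$. Then $\varphi(0)=0$ and $\mathbb E|\varphi(\xi_1)|^2=\|\mu\|_2^2\le2^{1-k}$. By (4.1), $\|g\|_2\le\|G\|_\infty\le r$. By the Cauchy–Schwarz inequality, recovery therefore implies $\sum_{i=1}^m|\varphi(\xi_i)|^2\ge24^{-2}$. Markov's inequality bounds the probability of this event by $Cm2^{-k}\lesssim mN^{-1/3}$. □

*Proof of Corollary 3.2.* For an image $F$ let $f(t_1)=N^{-1}\sum_{t_2}F(t_1,t_2)$, and let $z$ be the vector of wavelet coefficients of $f$. Then
$$\sum_{I':\ l(I')=l(I)}\langle F,\psi_I\otimes\phi_{I'}\rangle=\sqrt N\,2^{l(I)/2}z_I .$$
So the $\ell^1$ norm of the nonconstant Haar coefficients of $F$ is at least $\sqrt N\|z\|_{(1/2)}$. Equality holds for $F=f\otimes1$. Conversely, equality forces $F$ to be a combination of the constant and the functions $\psi_I\otimes\phi_{I'}$ with $z_I\ne0$.

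The measurements are equivalent to the Fourier coefficients on $\Omega_m$ of every slice $F(\cdot,t_2)$. By considering competitors that do not depend on $t_2$, we see that recovery of $1_{[0,n_*)}\otimes1$ implies recovery of $x^{(n_*)}$ by (2.1) with $\alpha=1/2$. Theorem 3.1 now gives the second assertion.

For the first, work on the event on which Lemma 4.1(b) applies to $x^{(1)}$, and let $F$ be a minimizer. Its vector $z$ is feasible in (2.1). The norm inequality forces $z=x^{(1)}$ and is then an equality. So each slice of $F-1_{[0,1)}\otimes1$ is a combination of the $\psi_I$ with $I\in\operatorname{supp}x^{(1)}$, and its Fourier coefficients vanish on $\Omega_m$. By the injectivity in Lemma 4.1(b), every slice is zero. □
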